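# Half Is Enough: On the Query Complexity of Finding a Consensus Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Blair et al. [2026] model common ground as the interval of a one-dimensional opinion space with the greatest expected net approval among $n$ voters, each of whom approves an interval. They observe experimentally that binary search saves many approval queries, and they leave the theory of query costs open. We determine the optimal number of queries up to an absolute constant. The bound holds simultaneously in $n$, the per-voter accuracy $\epsilon$, the failure probability $\delta$, and a lower bound $w\le 3/4$ on the fraction of issues that each voter approves. For fixed $\delta$ and $\epsilon\le 1/\sqrt n$, it is $\Theta(\sqrt n/\epsilon)$ when $w=0$, and $\Theta(n\ln(2/(\epsilon\sqrt n)))$ for every fixed $0<w<1/2$. At $w=1/2$ it drops to $\Theta(n+\ln(1/\epsilon))$. For balls and boxes in dimension $d\ge2$, it is $\Theta(d\sqrt n/\epsilon)$ even if every voter approves three quarters of all issues.

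## 1 Introduction

Deliberation platforms such as Polis [Small et al., 2021] learn what a community agrees on by asking its members to vote on statements. Each vote takes some of a participant's attention, so it matters how many votes are needed.

Blair et al. [2026] formulate this task as a learning problem. Issues lie on a line, each voter approves an interval, and the learner seeks the interval of greatest expected net approval. They prove that $\tilde O(1/\epsilon^2)$ sampled issues suffice for error $\epsilon$ per voter. Labelling that sample takes $\tilde O(n/\epsilon^2)$ votes. They then test two ways of asking less: consulting a subset of the voters, and locating each voter's endpoints by binary search. The second works well on their voters, who approve wide intervals. They give no lower bound, and list the minimization of queries as their first direction for future work.

We determine how far these savings can go. Our contributions are:

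- A lower bound for all randomized adaptive learners, with matching algorithms (Theorem 4.4). No logarithmic factor is lost in any parameter.
- A proof that binary search on every voter, at cost $O(n\ln(1/\epsilon))$, has optimal order for fixed $0<w<1/2$ and $\epsilon\le n^{-1/2-\Omega(1)}$.
- A threshold at $w=1/2$, where the logarithm is paid once for the whole electorate. The theorem also gives the cost throughout the transition.
- The optimal query complexity for balls and boxes in every dimension $d\geq2$, where wide approval sets give no saving (Theorem 5.1).

For fixed $\delta$, the cost in one dimension is $\Theta(1/\epsilon^2)$ if $\epsilon\ge1/\sqrt n$. For smaller $\epsilon$ it has the following order.

| Fraction approved by each voter | Queries | At $\epsilon=1/n$ |
|---|---|---|
| no promise | $\sqrt n/\epsilon$ | $n^{3/2}$ |
| at least a fixed $w\in(0,1/2)$ | $n\ln\frac{2}{\epsilon\sqrt n}$ | $n\ln n$ |
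| at least $1/2$ | $n+\ln\frac1\epsilon$ | $n$ |

### 1.1 A Concrete Example

Twenty residents discuss a congestion charge. Six accept only low charges and six accept only high ones. Six more accept anything short of the very highest. The last two accept low charges and an unknown part of the middle range.

Low charges have a majority, and so do moderately high ones. Between these two peaks lies a valley with no majority. The consensus interval should cross the valley exactly when the second peak outweighs it. If the balance is close, the decision depends on the *sum* of the unknown endpoints, although neither endpoint need be near the boundary of the answer. Our lower bounds hide many endpoints in such a valley.

If everyone accepts more than half of the spectrum, then everyone accepts its midpoint and no valley exists. Only the *medians* of the left and right endpoints matter, and these are much cheaper to find.

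## 2 Problem Definition

A *profile* consists of intervals $I_1,\dots,I_n$ that the learner does not know. Issues follow a distribution $P$.

**Definition 2.1 (Labels and Objective).** Following Blair et al., let $L_c(x)=2\cdot\mathbf 1\{x\in I_c\}-1$ and $l(x)=\sum_cL_c(x)$. The score of an interval $I$ is
$$\Phi(I)=\int_I l\,dP .$$
A closed interval is *good* if its score is at least $\sup_I\Phi(I)-\epsilon n$.

Our $\epsilon$ is normalized: the error parameter of Blair et al. corresponds to $\epsilon n$. We take $P$ to be uniform on $[0,1]$ and write $|I|$ for length. Proposition 3.5 transfers the upper bounds to unknown distributions.

### 2.1 Cost Function: Counting Approval Queries

**Definition 2.2 (Query Complexity).** A query $(c,x)$ returns $L_c(x)$. Consider randomized adaptive learners that return a good interval with probability at least $1-\delta$ on every profile with $P(I_c)\ge w$ for all $c$. Let $Q(n,w,\epsilon,\delta)$ be the least worst-case expected number of queries of such a learner.

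Throughout, $n\ge1$, $0\le w\le3/4$, $0<\epsilon\le1/100$ and $0<\delta\le1/20$. All implied constants are absolute. We set
$$\Lambda=\min\{n,\ln(1/\delta)\},\qquad \kappa=\frac1\epsilon\sqrt{\frac\Lambda n},\qquad \gamma=\max\{0,1-2w\}.$$
We write $\ln_+x=\ln\max\{1,x\}$ and $1/0=\infty$.

## 3 Algorithms for Active Interval Selection

We use a standard consequence of symmetrization, Dudley's entropy integral and the covering bound for VC classes [van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6].

**Fact 3.1.** *Let $X_1,\dots,X_M$ be independent, let $f_1,\dots,f_M$ be bounded functions, and let $\mathcal A$ have VC dimension at most $V$, where $V\ge1$. Put*
$$E=\sup_{A\in\mathcal A}\Big|\sum_i\big(f_i(X_i)\mathbf 1_A(X_i)-\mathbb E[f_i(X_i)\mathbf 1_A(X_i)]\big)\Big|.$$
*Then $\mathbb E[E]=O\big(\sqrt{V\sum_i\mathbb E f_i(X_i)^2}\big)$.*

If $|f_i|\le B$, McDiarmid's inequality gives $E=O\big(B\sqrt{M(V+\ln(1/\delta))}\big)$ with probability at least $1-\delta/3$. Also $E\le2BM$ always. For $M=n$ and $V=O(1)$, we therefore have, with that probability,
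$$E=O(B\sqrt{n\Lambda})=O(B\kappa\cdot\epsilon n).\tag{1}$$

### 3.1 Voters of Arbitrary Width

**Proposition 3.2.** *Non-adaptive learners achieve $Q=O(n\kappa^2)$ if $\kappa\le1$, and $Q=O(n\kappa)$ if $\kappa\ge1$.*

*Proof.* It suffices to estimate all scores within $\epsilon n/4$.

If $\kappa\le1$, then $\Lambda=\ln(1/\delta)$. Query $O(\Lambda/\epsilon^2)=O(n\kappa^2)$ independent uniform pairs $(c,x)$. Since $\mathbb E[L_c(x)\mathbf 1_I(x)]=\Phi(I)/n$, the high-probability form of Fact 3.1 gives the required estimates.

If $\kappa\ge1$, let $k=\lceil C\kappa\rceil$ for a large constant $C$. Draw independent uniform shifts $\tau_c\in(0,1)$ and query voter $c$ at $(j+\tau_c)/k$ for $0\le j<k$. The number of these points in $[0,t]$ is $kt+D_c(t)$, where
$$D_c(t)=\mathbf 1\{\tau_c\le\operatorname{frac}(kt)\}-\operatorname{frac}(kt).$$
Let $F(t)=\sum_c|I_c\cap[0,t]|$, and let $k\hat F(t)$ count the approvals received in $[0,t]$. If $a_c\le b_c$ are the endpoints of $I_c$, then almost surely, for all $t$,
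$$k(\hat F-F)(t)=\sum_{c:\,a_c\le t<b_c}D_c(t)+\sum_{c:\,b_c\le t}D_c(b_c)-\sum_{c:\,a_c\le t}D_c(a_c).$$
Each sum is the centred count, in an axis-parallel box, of the independent points
$$\big(a_c,\ b_c,\ \tau_c,\ \tau_c-\operatorname{frac}(ka_c),\ \tau_c-\operatorname{frac}(kb_c)\big)\in\mathbb R^5.$$
By (1), $\sup_t|\hat F-F|\le\epsilon n/16$ with probability at least $1-\delta$. Finally, $\Phi([a,b])=2(F(b)-F(a))-n(b-a)$. ∎

### 3.2 Wide Voters

We first show how to locate the point where a majority forms without locating every voter's endpoint.

**Lemma 3.3.** *Suppose that all $L_c$ are non-decreasing on $[u_0,v_0]\subseteq[0,1]$ and that $l(u_0)\le0<l(v_0)$. For $0<\eta<1$, one can find, without error and with $O(n+\ln(1/\eta))$ expected queries, a subinterval $[u,v]$ of length at most $\eta$ with $l(u)\le0<l(v)$.*

*Proof.* Maintain a bracket $[u,v]$ with $l(u)\le0<l(v)$ and all labels at its ends known. Let $S$ be the set of voters whose labels at the two ends differ, and let $s=|S|\ge1$. Evaluating $l$ inside the bracket costs $s$ queries.

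In each round, choose a uniform pivot $c\in S$ and bisect $s$ times on that voter alone. This gives $[u',v']$ of length $2^{-s}(v-u)$ with $L_c(u')=-1$ and $L_c(v')=1$. Evaluate $l(u')$ and $l(v')$.

- If $l(u')>0$, move to $[u,u']$. Every voter whose label function is pointwise at most the pivot's leaves $S$.
- If $l(v')\le0$, move to $[v',v]$. Every voter whose label function is pointwise at least the pivot's leaves $S$.
- Otherwise move to $[u',v']$.

Non-decreasing sign functions are totally ordered. So, with probability at least $1/2$, at least $s/4$ members of $S$ lie weakly on each side of the pivot.

The potential $|S|+\log_2(v-u)$ never increases. In a round costing $3s$ queries, it falls by at least $s/8$ in expectation. It starts at most at $n$, and it stays above $\log_2\eta-n$ if we stop once $v-u\le\eta$. The rounds therefore cost at most $24(2n+\log_2(1/\eta))$ queries in expectation. ∎

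**Proposition 3.4.** *If $w>0$ and $\kappa\ge1$, then $Q=O\big(n/w+n\ln_+(\gamma\kappa)+\ln(1/\epsilon)\big)$.*

*Proof.* Let $\rho=1/(C\kappa)$ for a large constant $C$, and let $g=\min\{1,\gamma+\rho\}$. Define the *centre*
$$Z=[z_1,z_2]=\Big[\frac{1-g}2,\frac{1+g}2\Big].$$
Since $z_1<w$, no approval interval is contained in $[0,z_1]$. Hence every $L_c$ is non-decreasing there. Likewise, every $L_c$ is non-increasing on $[z_2,1]$.

**Step 1: Learn the centre.** Find an approved point $p_c$ for each voter, using a grid of $O(1/w)$ points. The function $L_c$ is monotone on either side of $p_c$. Two bisections, with $O(1+\ln(g/\rho))$ queries, determine $L_c$ on $Z$ outside a set of length at most $2\rho$.

**Step 2: Find the outer endpoints.** Let $\eta=\epsilon/8$. Set $\alpha=z_1$ if $l(z_1)\le0$, and $\alpha=0$ if $l(0)>0$. Otherwise let $\alpha$ be the right end of the bracket given by Lemma 3.3 on $[0,z_1]$. Define $\beta\ge z_2$ symmetrically. Call $[\alpha,z_1]$ and $[z_2,\beta]$ the *wings*.

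The *candidates* are the intervals $[a,b]$ with $a\in\{\alpha\}\cup Z$ and $b\in Z\cup\{\beta\}$. Any subinterval of $[0,z_1]$ has score at most $\Phi([\alpha,z_1])+\eta n$. So if an interval meets $[0,z_1)$, replacing its part in $[0,z_1]$ by the left wing loses at most $\eta n$. The same holds on the right. Some candidate is therefore within $\epsilon n/4$ of optimal.

**Step 3: Learn each wing, or certify that it should be included.** Suppose $\alpha<z_1$, so that $l(\alpha)>0$. Voters who approve $\alpha$ approve the whole left wing. For each other voter, let $t_c=|I_c\cap[\alpha,z_1]|$. Query that voter at $z_1-\rho,\ z_1-2\rho,\ z_1-4\rho,\dots$ until the answer is negative or the next point lies beyond $\alpha$. Then bisect to precision $\rho$. This takes at most $2+2\log_2(1+t_c/\rho)$ queries.

Abandon these searches if their total cost exceeds $2n+2n\log_2(1+g/\rho)$. By concavity, this happens only if $\sum t_c>ng$. In that case
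$$\Phi([\alpha,z_1])=l(\alpha)(z_1-\alpha)+2\sum t_c>ng .$$
Every subinterval of $Z$ has score at least $-ng$, so extending a candidate leftwards to $\alpha$ can only improve it. We then call the wing *forced* and keep only the candidates that start at $\alpha$. Treat the right wing symmetrically.

**Step 4: Probe once more.** Let $J$ be the union of $Z$ and the unforced wings. The difference $\Phi(I)-\Phi(I\cap J)$ is the same for all remaining candidates. Each $L_c$ is known on $J$ outside a known set $U_c\subseteq J$ of length at most $4\rho$.

If $|U_c|>0$, query one uniform point $X_c\in U_c$ and estimate $\int_{I\cap U_c}L_c$ by $|U_c|L_c(X_c)\mathbf 1_I(X_c)$. Conditionally on the earlier steps, these estimates are independent and unbiased. By (1) with $B=4\rho$, all values $\Phi(I\cap J)$ are estimated within $\epsilon n/4$ with probability at least $1-\delta$. Any remaining candidate whose estimate is within $\epsilon n/4$ of the best estimate is then good.

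The cost is as claimed because $\ln(1+g/\rho)\le\ln(2+C\gamma\kappa)=O(1+\ln_+(\gamma\kappa))$. ∎

**Proposition 3.5.** *Suppose $P$ is unknown and atomless, and only sampled issues may be queried. With $O(\ln(1/\delta)/\epsilon^2)$ sampled issues, the best of the bounds in Propositions 3.2 and 3.4 still holds.*

The proof is in Appendix A.

## 4 Theoretical Analysis

We now prove matching lower bounds. They also apply in the setting of Proposition 3.5, because a learner that knows $P$ can simulate samples.

Call a random profile *$q$-hard* if it always satisfies the width promise and every learner with failure probability at most $\delta$ makes at least $q$ expected queries. Here both failure and cost are averaged over the profile. A $q$-hard profile implies $Q\ge q$.

The first lemma is a form of the usual lower bound for polling.

**Lemma 4.1.** *Let $N\ge96$, $\lambda=\min\{\ln(1/\delta),N/32\}$ and $0<\Delta\le N/4$. There is a distribution on $\xi\in\{-1,1\}^N$ with the following property. Suppose a procedure reads coordinates adaptively and guesses the sign of $\sum_i\xi_i$. Suppose the event that $|\sum_i\xi_i|\ge\Delta$ and the guess is wrong has probability at most $\delta$. Then the expected number of coordinates read is at least*
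$$\min\Big\{\frac{\lambda N^2}{48\Delta^2},\ \frac N{96}\Big\}.$$

**Lemma 4.2.** *There are random profiles of hardness (a) $\Omega(\ln(1/\epsilon))$, (b) $\Omega(\min\{1/\epsilon,1/w\})$, and, for $n\ge96$, (c) $\Omega(n\min\{\kappa^2,1\})$.*

Both lemmas are proved in Appendix B. Polling alone cannot force more than a constant number of queries per voter. The next construction makes each polled sign expensive to read.

**Lemma 4.3.** *Let $n\ge1920$ and let $C$ be a sufficiently large absolute constant.*

*(a) If $\gamma\kappa\ge C$, some random profile is $\Omega(n\ln(\gamma\kappa))$-hard.*

*(b) If $\min\{\kappa,1/w\}\ge C$, some random profile is $\Omega(n\min\{\kappa,1/w\})$-hard.*

*Proof.* In both cases $w<1/2$. Put $N=\lfloor n/20\rfloor$, $s=\gamma/8$ and $y_1=1/2+s$. Let $K$ be a positive integer with
$$K\le\gamma\kappa/2560,\tag{2}$$
and put $h=s/K$. Divide the *valley* $Y=(1/2,y_1]$ into the $K$ cells $Y_u=(1/2+(u-1)h,\ 1/2+uh]$.

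**Part 1: The profile.** There are $N$ *hidden pairs* of voters. Pair $i$ has a sign $\xi_i$ and a location $u_i$. The locations are uniform in $\{1,\dots,K\}$ and independent of each other and of the signs.

- For (a), we use *wide pairs*. The two voters approve
$$\big[0,\ \tfrac12+s-(u_i-\tfrac12)h\big]\quad\text{and}\quad\big[0,\ \tfrac12+(u_i-\tfrac12+\tfrac{\xi_i}2)h\big].$$
- For (b), we use *narrow pairs*. Both voters approve the closed interval of length $(2+\xi_i)h/4$ centred in $Y_{u_i}$. This respects the promise if $h/4\ge w$.

The lengths that the two voters approve inside $Y$ sum to $\mu+\xi_ih/2$, where $\mu=s$ in (a) and $\mu=h$ in (b). The location cancels from this sum.

Put $G=(28N-n)s-2N\mu$, so that $0\le G\le8Ns\le N$. Put $y_2=y_1+G/(n-16N)$, so that $y_2\le y_1+2s<1$. The remaining voters are fixed:

- $6N$ approve $[0,1/2]$;
- $6N$ approve $[y_1,1]$;
- $n-14N$ approve $[0,y_2]$.

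All of them have width at least $1/2-\gamma/8\ge w$. Counting approvals gives the following table.

| Region | Net approval $l$ | Score |
|---|---|---|
| $(0,1/2)$ | at least $n-16N\ge4N$ | $A\ge2N$ |
| $(1/2,y_1)$ | at most $n-24N<0$ | $-G+h\sum_i\xi_i$ |
| $(y_1,y_2)$ | $n-16N$ | $G$ |
| $(y_2,1)$ | $12N-n<0$ | negative |

In particular, $\Phi([0,1/2])=A$ and $\Phi([0,y_2])=A+h\sum_i\xi_i$.

**Part 2: A good interval reveals the majority sign.** Let $\Delta=2\epsilon n/h$.

Suppose $\sum\xi_i\ge\Delta$. An interval ending at or before $y_1$ has score at most $A$, so it is not good.

Suppose $\sum\xi_i\le-\Delta$, and consider an interval ending after $y_1$. If it starts before $1/2$, it contains the valley and has score at most $A-2\epsilon n$. Otherwise its score is at most $G\le A-N<A-\epsilon n$. In neither case is it good.

Thus, whenever $|\sum\xi_i|\ge\Delta$, comparing the right end of a good interval with $y_1$ gives the sign of the sum.

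**Part 3: Many pairs must be found.** A query *hits* pair $i$ if it asks one of its voters about a point of $Y_{u_i}$. Given the locations, no other answer depends on $\xi_i$. A learner therefore yields a procedure as in Lemma 4.1: draw the locations, simulate the learner, and read $\xi_i$ when pair $i$ is first hit.

Since $N\ge n/40$, we have $\lambda\ge\Lambda/1280$. By (2),
$$\Delta=\frac{16\epsilon nK}\gamma\le\frac{\sqrt{\Lambda n}}{160}\le\sqrt{2\lambda N}\le\frac N4 .$$
Draw the signs as in Lemma 4.1. Then at least $N/96$ pairs are hit in expectation.

**Part 4: Finding a pair is expensive.** Fix the learner's coins, all signs, and all locations except $u_i$. The run is now determined by the answers of pair $i$.

For a wide pair, the first $q$ queries addressed to it lie among fewer than $2^q$ points, one for each history of fewer than $q$ answers. These points do not depend on $u_i$. So the probability of a hit within the first $q$ queries is at most $2^q/K$.

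For a narrow pair, every answer before the first hit is negative. Only one history matters, and the probability is at most $q/K$.

Choose $q=\lfloor\log_2(K/192)\rfloor$ in (a) and $q=\lfloor K/192\rfloor$ in (b). At most $N/192$ pairs are hit within their first $q$ queries, in expectation. By Part 3, at least $N/192$ pairs receive more than $q$ queries, in expectation. The profile is therefore $(qN/192)$-hard.

For (a), take $K=\lfloor\gamma\kappa/2560\rfloor$. For (b), we have $w\le1/4$, so $\gamma\ge1/2$ and $s\ge1/16$. Take $K=\lfloor\min\{\kappa/5120,\ 1/(64w)\}\rfloor$, which satisfies both (2) and $h/4\ge w$. ∎

**Theorem 4.4 (Query Complexity).** *For all $n\ge1$, $0\le w\le3/4$, $0<\epsilon\le1/100$ and $0<\delta\le1/20$,*
$$Q(n,w,\epsilon,\delta)=\Theta\Big(n\min\Big\{\kappa^2,\ \kappa,\ \frac1w\Big\}+n\ln_+\big((1-2w)\kappa\big)+\ln\frac1\epsilon\Big),$$
*where $\kappa=\epsilon^{-1}\sqrt{\min\{1,\ln(1/\delta)/n\}}$. Some random profile has hardness of this order.*

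*Proof.* For the upper bound, use Proposition 3.2 when $\kappa\le1/w$ and Proposition 3.4 otherwise.

For the lower bound, it suffices to match the largest of the three terms. If $n<1920$, then $\kappa\le1/\epsilon$ shows that their sum is $O(\min\{1/\epsilon,1/w\}+\ln(1/\epsilon))$. Lemma 4.2(a,b) matches this.

Let $n\ge1920$. Lemma 4.2(a) matches the last term. Lemma 4.3 matches each of the first two terms when the corresponding hypothesis holds. When it fails, that term is $O(n\min\{\kappa^2,1\})$, and Lemma 4.2(c) matches it. ∎

For $\kappa\ge1$, the transition occurs at $1/2-w\asymp1/\kappa$. Each doubling of $1/2-w$ beyond this scale adds $n\ln 2$ to the middle term.

## 5 Higher Dimensions

Blair et al. suggest balls and axis-parallel boxes as consensus regions in higher dimensions. Let the approval sets and the output all be closed balls in $\mathbb R^d$, or all be closed axis-parallel boxes. Define the query complexity as before, taking the worst case over distributions $P$ known to the learner.

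**Theorem 5.1 (Balls and Boxes).** *Let $d\ge2$, $\delta=1/100$ and $0<\epsilon\le1/40000$. For both shapes, all $n\ge1$ and every $w\in[0,3/4]$, the query complexity is*
$$\Theta\Big(d\cdot\min\Big\{\frac1{\epsilon^2},\ \frac{\sqrt n}\epsilon\Big\}\Big).$$

*Proof (Sketch).* For the upper bound, we learn a rough predictor for each voter and estimate the total residual by sampling. For the lower bound, we embed $\lfloor d/2\rfloor$ independent hard profiles with $w=0$ around one heavy issue that everyone approves. Appendix C gives the full proof.

## 6 Related Work

Blair et al. [2026] introduced the objective, the sample bound and the use of binary search for this problem. We know of no earlier query lower bound for it.

The closest elicitation results are those of Springham et al. [2025; 2026]. They find proportional committees for random interval and box voters with logarithmically many queries per voter. Their queries can ask whether a whole approval set lies to one side of a point, whereas ours ask about one issue. Halpern et al. [2023] study representation from incomplete approval votes without spatial structure. Chooi et al. [2026] give upper and lower query bounds for common ground defined by the proportional veto core. Their cost is about $1/\epsilon^2$ for a large population, which corresponds to our regime $\kappa\le1$.

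Several ingredients are classical. The difficulty of finding a short interval, and of active learning on a circle, appears in Dasgupta [2004; 2005]. Lemma 4.1 is a version of the sampling lower bound of Canetti et al. [1995]. Composing a gapped majority with a costly inner problem is a familiar method in query complexity [Ben-David et al., 2020]. Lemma 4.3 realizes such a composition with interval voters whose widths may be arbitrarily close to $1/2$.

Randomly shifted grids and control variates come from Monte Carlo integration. See Novak [1992] for monotone integrands and Kunsch and Rudolf [2018] for the dependence on confidence. The rates $1/\epsilon^2$ and $\sqrt n/\epsilon$ also arise in nonsmooth convex finite-sum optimization [Woodworth and Srebro, 2016], with different oracles and high-dimensional hard instances.

Gao et al. [1993] show that the maximum of $n$ numbers from a universe $U$ takes $\Theta(n+\log|U|)$ unary tests. Lemma 3.3 is a randomized analogue for the median, using the random pivot of Hoare's selection algorithm.

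## 7 Conclusion and Future Work

The query complexity of a consensus interval is now known up to constants for $w\le3/4$. Polling is optimal at coarse accuracy. At finer accuracy, narrow voters call for a grid and wider voters for individual searches. Voters who approve half of the issues need only two shared searches. Several questions remain.

**Constants**: Our constants are large and unoptimized. The bounds do not settle the best procedure for an electorate of one hundred.

**Noisy Votes**: We assume that answers are consistent with an interval. It is open how much noise the threshold at $w=1/2$ survives.

**Smooth Distributions**: The hard distributions of Theorem 5.1 are supported on curves and one point. A bounded density may restore some benefit of width in higher dimensions.

## A Proof of Proposition 3.5

Draw $m=O(\ln(1/\delta)/\epsilon^2)$ issues, with $m\ge8/\epsilon$. They are almost surely distinct. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\delta/2$ every interval has empirical mass within $\epsilon/16$ of its true mass. Since
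$$\Phi(I)=2\sum_cP(I\cap I_c)-nP(I),$$
all empirical scores are then within $3\epsilon n/16$ of the true scores.

Represent the sorted issues by $m$ consecutive cells of $[0,1]$, each of length $1/m$. On the event above, each voter becomes an interval of length at least $w'=\max\{0,w-\epsilon\}$. Run the appropriate algorithm with parameters $(w',\epsilon/4,\delta/2)$ and round its output to whole cells. The total loss is at most $3\epsilon n/8+\epsilon n/4+2n/m<\epsilon n$.

The new parameters change the cost by at most a constant factor:

- The value of $\kappa$ changes by a constant factor.
- If $w\ge2\epsilon$, then $1/w'\le2/w$. Otherwise $\kappa\le1/\epsilon<2/w$, and Proposition 3.2 suffices.
- Replacing $w$ by $w'$ increases $\gamma\kappa$ by at most $2\epsilon\kappa\le2$.

It remains to control the cost when the sample violates the width promise. In Step 1 of Proposition 3.4, halt if some voter has no approved grid point. In the left-hand search of Step 2, treat all points to the right of $p_c$ as approved by $c$, and do the symmetric thing on the right. These changes have no effect under the promise. Without it, the functions passed to Lemma 3.3 are still monotone, and all other steps have fixed budgets. ∎

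## B Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Let $\theta=\max\{2\Delta/N,\sqrt{8\lambda/N}\}\le1/2$. Draw a uniform sign $\sigma$, and then independent signs $\xi_i$ with mean $\sigma\theta$. By Hoeffding's inequality,
$$\Pr\Big[\sigma\sum_i\xi_i<\theta N/2\Big]\le e^{-\theta^2N/8}\le e^{-\lambda}.$$
Since $\theta N/2\ge\Delta$, the guess differs from $\sigma$ with probability at most $\delta+e^{-\lambda}\le2e^{-\lambda}$. The two error probabilities conditional on $\sigma$ thus sum to at most $4e^{-\lambda}$.

The Bretagnolle–Huber inequality says that this sum is at least $\frac12e^{-\mathrm{KL}}$. Here $\mathrm{KL}$ is the divergence, in either direction, between the two laws of the transcript. Hence $\mathrm{KL}\ge\lambda-\ln8\ge\lambda/4$, because $\lambda\ge\ln20$.

By the chain rule, each newly read coordinate contributes $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$ to the divergence. Under either value of $\sigma$, the expected number of coordinates read is therefore at least $\lambda/(12\theta^2)$. This is the stated minimum. ∎

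*Proof of Lemma 4.2.* For (a) and (b), all voters share one interval $I$, drawn uniformly from a family of $M$ intervals. An output $\hat I$ loses $n|I\triangle\hat I|$. In both families, distinct members have symmetric difference of length more than $2\epsilon$, so each output is good for at most one member. By Markov's inequality, a learner with average cost $q$ succeeds within $2q$ queries with probability at least $1/2-\delta\ge0.45$.

(a) Use the intervals $[0,3/4+3\epsilon j]$ for integers $0\le j\le1/(12\epsilon)$, so that $M\ge9$. For fixed coins, at most $2^{2q}$ outputs are reachable within $2q$ queries. Hence $2^{2q}\ge0.45M$.

(b) Let $v=\max\{w,2\epsilon\}$ and $M=\lfloor1/(2v)\rfloor$. If $M<10$, part (a) suffices. Otherwise use $M$ disjoint closed intervals of length $v$. For fixed coins, the first $2q$ queries on the all-negative path meet at most $2q$ of them. Among the rest, the learner succeeds within $2q$ queries on at most one. Hence $2q+1\ge0.45M$.

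(c) Apply Lemma 4.1 with $N=n$ and $\Delta=9\epsilon n$. Voter $i$ approves $[0,1]$ if $\xi_i=1$, and $[0,3/4]$ otherwise. Then $l=n$ on $[0,3/4]$ and $l=\sum\xi_i$ on $(3/4,1]$.

If $\sum\xi_i\ge\Delta$, an interval ending at or before $7/8$ loses at least $\Delta/8>\epsilon n$. If $\sum\xi_i\le-\Delta$, the same holds for an interval ending after $7/8$. So a good interval reveals the sign. Each query reads at most one coordinate, and $\lambda\ge\Lambda/32$. The cost is therefore $\Omega(\min\{\Lambda/\epsilon^2,n\})=\Omega(n\min\{\kappa^2,1\})$. ∎

## C Proof of Theorem 5.1

**Part 1: Upper bound.** Both shapes have VC dimension $V=O(d)$. Query independent pairs $(c,x)$ with $c$ uniform and $x\sim P$. By Fact 3.1 and Markov's inequality, $O(V/\epsilon^2)$ pairs suffice. This covers the case $\epsilon\sqrt n\ge1$.

Otherwise let $k=\lceil CV/(\epsilon\sqrt n)\rceil$ for a large constant $C$. Given $k$ independent examples labelled by a concept from a class of VC dimension $V$, the one-inclusion predictor has expected error $O(V/k)$ [Haussler et al., 1994]. Use it to obtain a predictor $\hat L_c$ for each voter. For every region $R$,
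$$\Phi(R)/n=\mathbb E_{c,x}[\hat L_c(x)\mathbf 1_R(x)]+\mathbb E_{c,x}[(L_c-\hat L_c)(x)\mathbf 1_R(x)].$$
The first term needs no further queries. Estimate the second from $nk$ fresh pairs $(c,x)$.

The expected squared residual is $O(V/k)$. By Fact 3.1, applied conditionally on the predictors, and Jensen's inequality, the expected uniform error is
$$O\Big(\sqrt{\frac{V\cdot V/k}{nk}}\Big)=O\Big(\frac V{k\sqrt n}\Big).$$
For large $C$, the error is at most $\epsilon/4$ with probability at least $99/100$. The total cost is $2nk=O(d\sqrt n/\epsilon)$.

**Part 2: Embedding.** Apply Theorem 4.4 with parameters $(n,0,400\epsilon,1/20)$. It gives a $q$-hard distribution $\mathcal D$ on profiles of closed intervals, with $q=\Omega(\min\{1/\epsilon^2,\sqrt n/\epsilon\})$.

Let $r=\lfloor d/2\rfloor$. Draw $r$ independent profiles from $\mathcal D$, with score functions $\Phi_1,\dots,\Phi_r$. Choose $r$ mutually orthogonal coordinate planes. We place a copy of $[0,1]$ in each plane, with uniform mass $1/(16r)$.

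*Boxes.* The copy is the segment $\{(t,1-t):0\le t\le1\}$, and the remaining mass is at the origin. The box $\prod_j([0,b_j]\times[0,1-a_j])$, with an extra factor $[0,1]$ if $d$ is odd, contains the origin and cuts $[a_j,b_j]$ from copy $j$. Conversely, any output box cuts an interval $\hat I_j$ from copy $j$. If this is empty, let $\hat I_j$ be a point.

*Balls.* Put mass $3/4$ at the origin and mass $1/(4r)$ uniformly on the unit circle of each plane. The copy of $[0,1]$ is a quarter of that circle. The ball $\{x:\|x\|^2\le\langle v,x\rangle\}$ contains the origin. It cuts from circle $j$ the arc $\{x:\langle v_j,x\rangle\ge1\}$, where $v_j$ is the component of $v$ in plane $j$. These arcs can be chosen independently to be any closed subintervals of the copies.

Conversely, any output ball meets circle $j$ in an arc, possibly empty or the whole circle. If its trace on the copy is a nonempty interval, call that interval $\hat I_j$. Otherwise let $\hat I_j$ be a point. In the latter case the arc either misses the copy or contains the other three quarters, which no voter will approve. Its score is then at most zero.

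For either shape, give voter $c$ a region that contains the origin and cuts her $j$th interval from copy $j$, as constructed above. She approves mass at least $3/4$. The optimal score is at least
$$nP(\{0\})+\frac1{16r}\sum_j\max\Phi_j,$$
while the output has score at most
$$nP(\{0\})+\frac1{16r}\sum_j\Phi_j(\hat I_j).$$

**Part 3: Adding the costs.** If the output is good, the intervals $\hat I_j$ lose at most $16\epsilon n$ on average over $j$. At most a $1/25$ fraction of them then lose more than $400\epsilon n$.

Suppose a learner in dimension $d$ has worst-case expected cost $T$. Given an unknown profile drawn from $\mathcal D$, place it in a uniformly random copy $j$ and generate the other $r-1$ profiles independently from $\mathcal D$. Simulate the learner and return $\hat I_j$.

The simulated run is independent of $j$. So this one-dimensional learner makes at most $T/r$ real queries in expectation. It fails at accuracy $400\epsilon$ with probability at most $1/100+1/25=1/20$. Since $\mathcal D$ is $q$-hard, $T\ge rq$. ∎
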